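\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Gauss--Newton Steps and Exact Hessians:\\
A Sharp Superpolynomial Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how many exact Hessians are needed to replace one
Gauss--Newton step in ridge-regularized nonlinear least squares.
Under an affine-covariant Kantorovich condition, one such step locates
the unique minimizer to fixed accuracy, whatever the condition number
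$\kappa$. We prove that an algorithm which sees only the objective needs
$(\log\kappa)^{(1/2+o(1))\log\log\kappa}$ queries for the same task,
with logarithms to base two. The lower bound allows randomization,
parallel queries, and exact derivatives of every order. It holds in
dimension at most $\log\kappa$. A nested Newton continuation attains this
count in every dimension, so the exponent is sharp.
The separation stays superpolynomial under any fixed order of
smoothness. It is exponential in the dimension when only the variation
of the Jacobian is bounded. A separate cutting-plane result gives a
quasi-polynomial upper bound for smooth convex losses.
\end{abstract}

\section{Introduction}\label{sec:intro}
The Gauss--Newton matrix is usually introduced as a cheap approximation
to the Hessian of a least-squares objective. In practice it often works
better than the matrix it approximates~\cite{martens,chen,mckay}.
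One explanation is that Newton's method makes poor use of the Hessian.
Another is that the Hessian lacks information which the Gauss--Newton
matrix has. To decide between them, one must consider every algorithm
that could be built on exact Hessians.

For a prediction map $G:\R^p\to\R^n$, labels $Y$, center $d$, and ridge
$\lambda>0$, let
\[
 Q(x)=\tfrac12\norm{G(x)-Y}^2+\tfrac\lambda2\norm{x-d}^2,\qquad
 P=DG^TDG+\lambda I,\qquad H=\nabla^2Q.
\]
Rhee and Byun~\cite{rheebyun} give conditions under which $H$ is close
to $P$ at every global minimizer, yet indefinite at another point of the
same low-cost set. They draw no conclusion about algorithms.
Their result suggests a way to recover Gauss--Newton curvature from the
objective alone: evaluate Hessians only near ridge minimizers.
It also shows the difficulty, since keeping the cost low does not keep
the Hessian accurate. We find the price of returning to the accurate
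region after each step, and we prove that no algorithm avoids it.

Let $\kappa$ bound $\norm{DG(d)}^2/\lambda$. All logarithms have base two.

\begin{enumerate}
\item \textbf{A sharp separation.}
Theorem~\ref{thm:main} is the main result. Under a Kantorovich
condition, a single evaluation of $\nabla Q$ and $P$ locates the
minimizer to fixed accuracy. From $Q$ and all its derivatives, the
optimal number of evaluations is
\[
 (\log\kappa)^{(1/2+o(1))\log\log\kappa}.
\]
The hard instances have $p=n\le\log\kappa$. Thus no method based on
derivatives of $Q$ is polynomial in the dimension and $\log\kappa$.
The matching algorithm takes only Newton steps, with varying ridge
weights and centers.

\item \textbf{Other regularity classes.}
Theorem~\ref{thm:hard} constructs maps whose light residuals are locally
invisible in $Q$ until the heavier ones are fitted.
It gives a superpolynomial bound for each fixed order of smoothness,
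and an unbounded separation already for two equations.
Under a stable-Jacobian condition alone, it gives $2^n$ queries with
$\log\kappa=O(n^3)$.

\item \textbf{General convex losses.}
Theorem~\ref{thm:convex} replaces the squared loss by any smooth convex
loss minimized at the labels. Then
$(p\log(\kappa/\epsilon))^{O(\log\log\kappa)}$ gradients give accuracy
$\epsilon$. The order of this exponent is optimal.
\end{enumerate}

Earlier comparisons of Gauss--Newton and Newton curvature concern
particular iterations or their continuous-time
limits~\cite{chen,mckay}. Recent lower bounds for nonlinear systems
concern methods that already receive the Jacobian~\cite{yudin}.
To our knowledge, neither a superpolynomial lower bound nor a
$\kappa^{o(1)}$ upper bound was known on the Kantorovich class for
methods that see only the objective.

The main theorem comes first. We then prove a one-step estimate and
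describe the algorithm and the hard family. Appendices A--C complete
the proofs.

\section{Objective and information model}\label{sec:setup}
Translate the center to the origin, fix a unit of length, and rescale
the outputs so that $\lambda=1$. On
$\Omega=\{x\in\R^p:\norm x<10\}$, write
\begin{equation}\label{eq:objective}
 Q(x)=f(x)+\tfrac12\norm x^2,\qquad f(x)=\tfrac12\norm{G(x)-Y}^2.
\end{equation}
Norms are Euclidean or induced operator norms unless marked.
The class $\mathcal K(\beta,\kappa)$ contains all problems, in all
dimensions $p\ge n$, for which $G\in C^2(\Omega)$, $J_0=DG(0)$ is onto,
and
\begin{equation}\label{eq:class}
 \|J_0^\dagger(G(0)-Y)\|\le1,\qquad
 \sup_\Omega\|J_0^\dagger D^2G\|\le\beta,\qquad
 \norm{J_0}^2\le\kappa.
\end{equation}
The first two bounds form Kantorovich's condition in its
affine-covariant version~\cite{deuflhard}. They are unchanged by
invertible linear maps of the outputs. In particular, they allow
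arbitrary positive weights on the residuals. Throughout,
\[
 \kappa\ge16,\qquad L=\log\log\kappa.
\]
For a fixed cap $C\ge3$, the \emph{low-cost set} is
$\mathcal L=\{x\in\Omega:Q(x)\le C\}$.

An \emph{objective-only algorithm} knows $p,\beta,\kappa$.
It queries points of $\Omega$ adaptively and outputs a point of
$\Omega$. A query at $x$ returns the germ of $Q$ at $x$, and hence every
derivative that exists there. This is the strongest local oracle in the
sense of Nemirovsky and Yudin~\cite{nemirovsky}.
The algorithm may be any measurable randomized rule.
It may also work in rounds, choosing several queries before it sees
their answers.

The model includes gradient, quasi-Newton, Newton, trust-region,
cubic-regularized, and tensor methods applied to $Q$.
It permits any line search and any change of ridge weight or center.
Let $T_\beta(\kappa)$ be the least number of queries with which such an
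algorithm comes within $1/4$ of the minimizer, with probability at least
$2/3$, on every problem in $\mathcal K(\beta,\kappa)$.

\section{The cost of replacing one Gauss--Newton step}\label{sec:main}

\begin{theorem}[Sharp separation]\label{thm:main}
Fix $0<\beta\le1/100$ and $C\ge3$.
\begin{enumerate}
\item For every problem in $\mathcal K(\beta,\kappa)$, $Q$ has exactly
one stationary point $z$ in $\Omega$. It is the global minimizer,
$Q(z)\le2$, and $\norm{H(z)-P(z)}\le4\beta$.
From any $x\in\Omega$, the Gauss--Newton step
$x^+=x-P(x)^{-1}\nabla Q(x)$ stays in $\Omega$ and satisfies
\[
 \norm{x^+-z}\le32\beta\norm{x-z}.
\]
The step from $x=0$ satisfies $\norm{x^+-z}<1/4$.

\item For all large $\kappa$, there are a number
$N_0\ge2^{L^2/2-O(L\log L)}$ and a distribution on $C^\infty$ problems in
$\mathcal K(\beta,\kappa)$, with $p=n\le\log\kappa$, that have the
following property. Let an objective-only algorithm use at most $N_0$
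rounds of at most $N_0$ queries each. Its output is within $1/4$ of $z$
with probability at most $0.51$. It lies in $\mathcal L$ with
probability at most $0.01$.

\item Let $\beta\le2^{-30}$ and $0<\epsilon\le1/4$. A deterministic
algorithm finds a point within $\epsilon$ of $z$, for every problem in
$\mathcal K(\beta,\kappa)$, with at most
\[
 2^{L^2/2+O(L\log L)}+\log(1/\epsilon)
\]
evaluations of $(\nabla Q,\nabla^2Q)$.
\end{enumerate}
The implied constant in part 2 depends only on $\beta$ and $C$.
That in part 3 is absolute.
\end{theorem}

For each fixed $0<\beta\le2^{-30}$, parts 2 and 3 give
\[
 \boxed{T_\beta(\kappa)=2^{L^2/2+O(L\log L)}
 =(\log\kappa)^{(1/2+o(1))\log\log\kappa}}.
\]
With access to $(\nabla Q,P)$, one query suffices.
Gradients and Hessians attain the boxed count, so higher derivatives do
not improve its leading exponent.

The same count governs entry into the low-cost set.
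Lemma~\ref{lem:geometry} below gives $\norm H\le2\kappa+1$, so every
point within $1/\kappa$ of $z$ lies in $\mathcal L$.
Gauss--Newton therefore enters $\mathcal L$ in $O(\log\kappa)$ steps.
The hard instances have no saddle point or spurious minimizer,
and their Gauss--Newton matrix is accurate at the solution.

Both bounds come from one product. A step of length $2^{-2^j}$ leaves a
second-order error of size about $2^{-2^{j+1}}$ in the heavy residuals.
This error must be repaired before the Hessian is useful again, and the
repair is a problem of the same kind at the next scale.
A step at scale $j$ can cross about $2^j$ binary orders of the spectrum.
Each task at that scale thus creates about $2^{-j}\log\kappa$ repairs.
The product over $j<L$ is $2^{L^2/2+O(L)}$.

\section{A pointwise step estimate}\label{sec:step}
Put $F(x)=J_0^\dagger(G(x)-Y)+(I-J_0^\dagger J_0)x$. Then $G-Y=J_0F$ and
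\begin{equation}\label{eq:F}
 \norm{F(0)}\le1,\qquad DF(0)=I,\qquad \norm{D^2F}\le\beta.
\end{equation}
Thus $f=\varphi\circ F$, where $\varphi(y)=y^TWy/2$ and $W=J_0^TJ_0$.
With $u(x)=\nabla\varphi(F(x))$, we have
\[
 \nabla f=DF^Tu,\qquad
 \nabla^2f=DF^T\nabla^2\varphi(F)\,DF+E,\qquad E=\sum_iu_iD^2F_i.
\]
For $\mu>0$ and $\norm c\le3$, define
$Q_{\mu,c}(x)=f(x)+\frac\mu2\norm{x-c}^2$.
A query to $Q=Q_{1,0}$ answers the same query for every $Q_{\mu,c}$.
We state the first lemma for a general convex $\varphi$, as
Section~\ref{sec:convex} will need.

\begin{lemma}[Ridge minimizers]\label{lem:geometry}
Assume \eqref{eq:F} with $\beta\le1/100$. Let $\varphi\in C^2(\R^p)$
satisfy $\nabla\varphi(0)=0$ and
$0\preceq\nabla^2\varphi\preceq\kappa I$. Let $x,y\in\Omega$.
\begin{enumerate}
\item[(a)] On $\Omega$, $\norm u\le2\norm{\nabla f}$,
$\norm E\le2\beta\norm{\nabla f}$, and $\norm{\nabla^2f}\le2\kappa$.
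\item[(b)] $\ip{\nabla f(x)-\nabla f(y)}{x-y}\ge
-\beta(\norm{\nabla f(x)}+\norm{\nabla f(y)})\norm{x-y}^2$.
\item[(c)] $Q_{\mu,c}$ has a unique stationary point $z(\mu,c)$, which
is its global minimizer. The displacement
$\Delta(\mu,c)=\norm{z(\mu,c)-c}$ is at most $\norm c+2$ and is
nonincreasing in $\mu$.
\item[(d)] If $s=\norm{\nabla f(x)}/\mu+2\norm{x-c}\le2$, then
$\Delta(\mu,c)\le s/(1-3\beta s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\Omega$ we have $\norm{DF-I}\le1/10$ and $\norm F\le12$.
The first two bounds in (a) follow. Also $\norm u\le12\kappa$, so
$\norm{\nabla^2f}\le1.21\kappa+12\beta\kappa\le2\kappa$.
Convexity of $\varphi$ and Taylor's formula for $F$ give
\begin{equation}\label{eq:lower}
 f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}-\beta\norm{\nabla f(x)}\norm{y-x}^2.
\end{equation}
Exchanging $x,y$ and adding proves (b).

The map $x\mapsto x-F(x)$ is a contraction of $\overline B(0,2)$.
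Its fixed point $x^\circ$ is a zero of $F$, and so minimizes $f$.
The set $\{Q_{\mu,c}\le Q_{\mu,c}(x^\circ)\}$ lies in
$\overline B(c,\norm{c-x^\circ})\subset\overline B(0,8)$.
Hence a global minimizer exists within $\norm c+2$ of $c$.
At any stationary point $z$, we have
$\norm{\nabla f(z)}=\mu\norm{z-c}\le13\mu$. Then \eqref{eq:lower} gives
\[
 Q_{\mu,c}(y)\ge Q_{\mu,c}(z)+(\tfrac12-13\beta)\mu\norm{y-z}^2,
\]
which proves uniqueness. Adding the minimality inequalities for two
ridge weights proves monotonicity.

For (d), write $z=z(\mu,c)$ and $\Delta=\Delta(\mu,c)$. Part (b) gives
\[
 \ip{\nabla Q_{\mu,c}(x)}{x-z}\ge
 \mu(1-\beta s-\beta\Delta)\norm{x-z}^2.
\]
Therefore $\Delta\le\norm{x-z}+\norm{x-c}\le s/(1-\beta s-\beta\Delta)$.
Since $\Delta\le5$, this yields $\Delta\le2s$.
Substituting the last bound proves (d).
\end{proof}

One calculation now covers both kinds of step.

\begin{lemma}[One step]\label{lem:step}
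Take a problem in $\mathcal K(\beta,\kappa)$ with $\beta\le1/100$.
Let $y\in\Omega$, $z=z(\mu,c)$, $e=\norm{y-z}$, and
$P_\mu=DG(y)^TDG(y)+\mu I$. If $\norm Z\le\mu/2$, then
$y^+=y-(P_\mu+Z)^{-1}\nabla Q_{\mu,c}(y)$ satisfies
\begin{equation}\label{eq:step}
 \norm{y^+-z}\le2\bigl(\beta e+2\beta\Delta(\mu,c)+\norm Z/\mu\bigr)e.
\end{equation}
In particular, if $4\beta\norm{\nabla f(y)}\le\mu$, the Newton step for
$Q_{\mu,c}$ exists and satisfies
\begin{equation}\label{eq:newton}
 \norm{y^+-z}\le
 2\beta\bigl(e+2\Delta(\mu,c)+2\norm{\nabla f(y)}/\mu\bigr)e.
\end{equation}
\end{lemma}

\begin{proof}
Set $B=DF(y)$ and $\varrho=F(y)-F(z)-B(y-z)$, so that
$\norm\varrho\le\beta e^2/2$ and $P_\mu=B^TWB+\mu I$.
Subtracting $\nabla Q_{\mu,c}(z)=0$ from the gradient at $y$ gives
\[
 (P_\mu+Z)(y^+-z)=Z(y-z)-B^TW\varrho-(B-DF(z))^Tu(z).
\]
Multiply by $P_\mu^{-1}$. The first term on the right has norm at most
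$\norm Ze/\mu$. Since $\|P_\mu^{-1}B^TWB\|\le1$, the second has norm at
most $\norm{B^{-1}\varrho}\le\beta e^2$.
Since $\norm{u(z)}\le2\mu\Delta(\mu,c)$, the third has norm at most
$2\beta\Delta(\mu,c)e$. Finally $\|(I+P_\mu^{-1}Z)^{-1}\|\le2$.
The Newton step is the case $Z=E(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Lemma~\ref{lem:geometry} gives $z=z(1,0)$ with
$\norm{\nabla f(z)}=\norm z\le2$. Thus $\norm{E(z)}\le4\beta$, and
$Q(z)\le Q(x^\circ)\le2$. Apply \eqref{eq:step} with $Z=0$ and $e\le12$.
The contraction factor is at most $32\beta$, and $\norm{x^+}<6$.
For $x=0$ we have $e\le2$, so the error is at most $24\beta<1/4$.
\end{proof}

\section{Nested Newton continuation}\label{sec:upper}
Estimate~\eqref{eq:newton} contains no $\kappa$, but it requires a small
gradient. A Newton step does not preserve this property.
Its second-order error can be multiplied by $\kappa$ in the next
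gradient. The following routine restores a small gradient and moves the
point only a little.

\begin{proposition}[Restoration]\label{prop:restore}
Take a problem in $\mathcal K(2^{-30},\kappa)$. Suppose we are given
$\mu,c,\delta$ with
\begin{equation}\label{eq:admissible}
 \mu\ge1,\qquad 0<\delta\le2,\qquad
 \norm c+\tfrac32\delta\le3,\qquad \Delta(\mu,c)\le\delta.
\end{equation}
Then $2^{L^2/2+O(L\log L)}$ Newton steps suffice to find $y$ with
\[
 \norm{y-c}\le2\delta,\qquad \norm{\nabla f(y)}\le5\mu\delta.
\]
No query is needed if $\mu\ge\kappa$.
\end{proposition}

Call a triple $(\mu,c,\delta)$ \emph{admissible} if it
satisfies~\eqref{eq:admissible}. With $\beta=2^{-30}$, define
\begin{equation}\label{eq:scales}
 \log q_j=j+2+\frac{2^j}{(j+1)^2},\qquad
 \delta_0=\delta,\qquad
 \delta_{j+1}=2^{10}\beta q_j^2\delta_j^2.
\end{equation}
The routine is $\mathrm{Restore}_0(\mu,c)$, where
$\mathrm{Restore}_j(\mu,c)$ acts as follows.
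\begin{enumerate}
\item Let $M\ge0$ be the least integer with $\mu q_j^M\ge\kappa$.
Set $\mu_i=\mu q_j^{M-i}$ and $y_0=c$.
\item For $i=1,\dots,M$, let $\hat y_i$ be the Newton step for
$Q_{\mu_i,c}$ from $y_{i-1}$. Set
\[
 y_i=\mathrm{Restore}_{j+1}(\mu_i',\hat y_i),\qquad
 \mu_i'=(1+1/q_j)\,\mu_i\delta_j/\delta_{j+1}.
\]
\item Return $y_M$.
\end{enumerate}
Each call follows a ridge path, and each step along that path is
repaired by a shorter path with a new center.
Appendix~\ref{app:upper} proves the proposition and part 3 of
Theorem~\ref{thm:main}.

\section{Residuals hidden by the objective}\label{sec:lower}
A sum of squares does not determine its residuals.
Where a heavy residual is nonzero, a very small change in it can cancel
the contribution of all lighter residuals. We use this freedom to remove
them from the objective on an open set.

Fix a smooth $\phi:\R\to[0,1]$ that equals one on $[-1/2,1/2]$ and
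vanishes outside $(-1,1)$.

\begin{lemma}[Masking]\label{lem:mask}
For each integer $r\ge1$ there is $C_r$ with the following property.
Let $0<\tau_1\le\dots\le\tau_{n-1}\le1/C_r$, $w_n>0$, and
$w_k=w_{k+1}\tau_k^{-r-3}$. On $(-12,12)^n$, define
\begin{equation}\label{eq:S}
 S_k(y)=\sum_{i=k}^nw_iy_i^2\prod_{l=k}^{i-1}\phi(y_l/\tau_l).
\end{equation}
There is a smooth map $\Theta$ with
\[
 S_1(y)=\sum_{k=1}^nw_k\Theta_k(y)^2,\qquad
 \Theta_k(y)^2\ge y_k^2/2,\qquad \Theta_n(y)=y_n.
\]
For $k<n$, every partial derivative of $\Theta_k(y)-y_k$ of order
$0,\dots,r$ has absolute value at most $C_r\tau_k$.
\end{lemma}

\begin{proof}
For $k<n$, put
\[
 U_k(y)=\frac{1-\phi(y_k/\tau_k)}{y_k^2}\cdot\frac{S_{k+1}(y)}{w_k},
\]
with $U_k=0$ near $y_k=0$. The $m$th derivative of the first factor is
$O_r(\tau_k^{-2-m})$ for $m\le r$. Each summand of $S_{k+1}$ is a product
of functions of distinct variables. Since $0\le\phi\le1$,
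$\tau_l\ge\tau_k$ for $l>k$, and $\sum_{i>k}w_i\le2w_{k+1}$, each partial
derivative of $S_{k+1}$ of order $m\le r$ is $O_r(w_{k+1}\tau_k^{-m})$.
Hence all partial derivatives of $U_k$ through order $r$ are
$O_r(\tau_k)$. For large $C_r$, we have $0\le U_k\le1/2$.
Then $\Theta_k=y_k\sqrt{1-U_k}$ has the stated bounds.
Finally, $S_k=w_ky_k^2+\phi(y_k/\tau_k)S_{k+1}$ gives
$w_k\Theta_k^2=S_k-S_{k+1}$, and the sum telescopes.
\end{proof}

Near a point with $|y_k|>\tau_k$, the function $S_1$ is independent of
$y_{k+1},\dots,y_n$. The residual map $\Theta$ still displays all these
coordinates. We next perturb residual $k$ by random functions at $b_k$
different scales. Its zero set must then be found again after each move.

\begin{theorem}[Hard family]\label{thm:hard}
Fix an integer $r\ge1$, $0<\beta\le1/100$, and $C\ge3$.
Let $n\ge2$ and let $b_1\ge\dots\ge b_{n-1}\ge1$ be integers. Let $N$ be
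the number of integer sequences
\[
 e_1\ge\dots\ge e_{n-1}\ge0,\qquad e_k\le b_k.
\]
For $p=n$ and $Y=0$, there is a random $C^\infty$ map $G$ on $\Omega$
with the following properties.
\begin{enumerate}
\item Every realization has $\|J_0^{-1}\|\le1$,
$\|J_0^{-1}G(0)\|\le1$, and, on $\Omega$,
\[
 \|J_0^{-1}DG-I\|\le\beta,\qquad
 \|J_0^{-1}D^mG\|\le\beta\quad(2\le m\le r).
\]
For a constant $C_1=C_1(r,\beta,C)$,
\begin{equation}\label{eq:bits}
 \log\norm{J_0}^2\le
 C_1\log N\sum_{k=1}^{n-1}(1+r+\dots+r^{b_k-1}).
\end{equation}
\item Let an objective-only algorithm use at most $N-2$ rounds of at
most $N$ queries each. Its output lies in $\mathcal L$ with probability
at most $0.01$. It is within $1/4$ of $\mathcal L$ with probability at
most $0.51$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} gives the construction and its analysis.
Three choices of $(b_k)$ yield the following bounds.

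\begin{corollary}[Smoothness and dimension]\label{cor:classes}
Fix $0<\beta\le1/100$. Each bound below applies to objective-only
algorithms that reach accuracy $1/4$ with probability $2/3$.
\begin{enumerate}
\item[(a)] Fix $r\ge2$. Restrict $\mathcal K(\beta,\kappa)$ to
$p=n\le\log\kappa$ and $\|J_0^{-1}D^mG\|\le\beta$ for $2\le m\le r$.
At least $2^{L^2/(2\log r)-O(L\log L)}$ queries are needed.
\item[(b)] Fix $p=n\ge2$. On $\mathcal K(\beta,\kappa)$, at least
$c_n(\log\log\kappa)^{n-1}$ queries are needed for large $\kappa$, where
$c_n>0$.
\item[(c)] Let $n\ge4$. Consider smooth square systems $G(x)=0$ on
$\Omega$ with $\|J_0^{-1}G(0)\|\le1$, $\|J_0^{-1}DG-I\|\le\beta$, and
$\operatorname{cond}(J_0)\le2^{C_2n^3}$, for a suitable
$C_2=C_2(\beta)$. Each unregularized Gauss--Newton step contracts the
distance to the root by the factor $3\beta$. Locating the root from the
germs of $\norm G^2$ needs at least $2^n$ queries.
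\end{enumerate}
\end{corollary}

\begin{proof}[Proof of the corollary and of Theorem~\ref{thm:main}, part 2]
The set $\mathcal L$ contains the minimizer of $Q$ and the root
$x^\circ$ of $G$.

For (a), set $b=\lfloor\log_r(2^L/L^4)\rfloor$. Let $(b_k)$ take each
value $j\in\{1,\dots,b\}$ exactly $r^{b-j}$ times.
Then $n\le r^b\le\log\kappa$. A sequence $(e_k)$ is determined by the
$b$ counts $\#\{k:e_k\ge j\}$, so $\log N\le b\log n\le L^2$.
The sum in~\eqref{eq:bits} is at most $br^b\le2^L/L^3$.
Thus $\norm{J_0}^2\le\kappa$ once $L\ge C_1$.
On each block where $b_k=j$, we may put $e_k=j$ on any initial segment
and $e_k=j-1$ on the rest. Hence
\[
 N\ge\prod_{j=1}^b(r^{b-j}+1)\ge r^{b(b-1)/2}
 =2^{L^2/(2\log r)-O(L\log L)}.
\]
The case $r=2$, with $N_0=N-2$, proves part 2 of
Theorem~\ref{thm:main}.

For (b), take $r=2$ and every $b_k=b=\lfloor L/2\rfloor$.
Then $N=\binom{b+n-1}{n-1}$, and the right side of~\eqref{eq:bits} is
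$o(2^L)$.

For (c), take $r=1$ and every $b_k=n-1$.
Then $N=\binom{2n-2}{n-1}$ lies between $2^n+2$ and $4^n$, so the right
side of~\eqref{eq:bits} is $O(n^3)$. The germs of $Q$ and $\norm G^2$
determine each other. With $F=J_0^{-1}G$, the root exists by the
contraction argument in Lemma~\ref{lem:geometry}, and the step satisfies
\[
 x^+-x^\circ=DF(x)^{-1}\int_0^1
 \bigl[DF(x)-DF(x^\circ+t(x-x^\circ))\bigr](x-x^\circ)\,dt.
\]
The contraction factor is at most $2\beta/(1-\beta)\le3\beta$.
\end{proof}

\section{General convex losses}\label{sec:convex}
Lemma~\ref{lem:step} uses the quadratic form of the loss.
The recursion over scales needs only convexity.
Replacing each Newton path by an ellipsoid method gives the next result.

\begin{theorem}[Quasi-polynomial bound]\label{thm:convex}
Let $G,Y$ satisfy~\eqref{eq:class} with $\beta\le2^{-30}$.
Let $\Lambda\in C^2(\R^n)$ satisfy $\nabla\Lambda(0)=0$ and
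$0\preceq\nabla^2\Lambda\preceq I$. For $0<\epsilon\le1/4$, a
deterministic algorithm finds the minimizer of
$\Lambda(G(x)-Y)+\norm x^2/2$ on $\Omega$ to within $\epsilon$, using
\[
 \bigl(p\log(\kappa/\epsilon)\bigr)^{O(\log\log\kappa)}
\]
gradients of this objective. It needs no other access to $G$ or
$\Lambda$.
\end{theorem}

We prove this in Appendix~\ref{app:convex}. By part 2 of
Theorem~\ref{thm:main}, the exponent cannot be $o(\log\log\kappa)$,
even for the squared loss and $\epsilon=1/4$.

\section{Related work and scope}\label{sec:related}
The starting point is Rhee and Byun's comparison of $H$ and $P$ on
low-cost sets~\cite{rheebyun}. The objectives in their Theorem 1 belong
to our class. In their notation, the hypotheses give
$\sigma_n(DG(d))\ge31s\varepsilon/32$,
$\|DG(d)^\dagger(G(d)-Y)\|\le\sqrt C\varepsilon/8$, and
$M\sqrt{2C}\le s/16$. With $\sqrt{2C}\varepsilon/10$ as the unit of
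length, \eqref{eq:class} holds for $\beta=1/155$.
Gauss--Newton therefore converges from their indefinite point at a rate
independent of the ridge.

That convergence statement, part 1 of Theorem~\ref{thm:main}, is of
classical type~\cite{deuflhard,eriksson}. Our contribution is in parts
2 and 3. The gradient bound on $E$ in Lemma~\ref{lem:geometry}(a) is the
affine-covariant form of a bound of Semenov, Jaggi, and
Doikov~\cite[Example 7]{sjd}. Inequality~\eqref{eq:lower} is a
quantitative form of Poliquin's primal-lower-nice
property~\cite{poliquin}. Zhang, Martens, and Grosse~\cite{zhang} prove
convergence under a Euclidean stable-Jacobian condition.

Chen~\cite{chen} and Best McKay et al.~\cite{mckay} identify structural
and function-space advantages of the Gauss--Newton direction.
Jarre~\cite{jarre} proves that descent methods can need exponentially
many steps in a curved valley. These results leave open whether another
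use of the Hessian would be fast. Yudin and Gasnikov~\cite{yudin} prove
lower bounds for methods that receive residuals and Jacobians. Our
problems are easy in that model.

Lower bounds for the objective oracle are known for smooth nonconvex
functions~\cite{carmon}, Polyak--{\L}ojasiewicz functions~\cite{yue},
and strongly convex functions~\cite{kornowski}. We borrow from these
chain constructions the idea of revealing information in stages.
They do not supply a residual map with a Kantorovich bound.
The shifted grids in Appendix~\ref{app:lower} are a standard device in
computational geometry~\cite{chan}.

Newton continuation in a penalty or ridge parameter is well
established~\cite{gould,marteau}, as are restoration steps in
constrained optimization~\cite{martinez}. Our algorithm nests the two
ideas to depth $\log\log\kappa$. Guarantees for convex functions under a
nonlinear change of variables appear in Nesterov and
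Polyak~\cite{nesterovpolyak} and in Fatkhullin, He, and
Hu~\cite{fatkhullin}. Where they apply to our class, they give powers
of $\kappa$.

The separation is a worst-case, asymptotic statement in exact
arithmetic, and we have not optimized the threshold $2^{-30}$.
The hard maps use strongly graded output weights. We do not claim that
they satisfy the Euclidean derivative bounds of~\cite{rheebyun}, or that
they arise from a standard network architecture. The lower bound does
not apply to methods that read individual residuals or change the
labels. The constant $1/2$ is proved sharp for the $C^2$ class only.
Matching upper bounds for $r>2$ remain open, as does the case of
analytic maps with an oracle of finite order.

\section{Conclusion}
The Gauss--Newton matrix carries information that is absent from every
derivative of the objective at the same point. On the Kantorovich class,
exact Hessians can make up for this information, but not with
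polynomial overhead in the dimension and $\log\kappa$.
The optimal cost is $(\log\kappa)^{(1/2+o(1))\log\log\kappa}$.
It is attained by returning after each step to the neighborhood of a
ridge minimizer, where the Hessian correction is controlled.

\appendix
\section{Proof of the upper bound}\label{app:upper}
The class grows with $\beta$, so we take $\beta=2^{-30}$.

\subsection{Restoration}
\paragraph{The scales.}
Put $t_j=-\log(2^{10}\beta\delta_j)$. Then $t_0\ge19$ and
$t_{j+1}=2t_j-2\log q_j$. From~\eqref{eq:scales},
\[
 q_j\ge4,\qquad \log q_j\le3\cdot2^j,\qquad
 \sum_{j\ge0}2^{-j}\log q_j<8,\qquad \sum_{j\ge0}1/q_j\le\tfrac12.
\]
Hence $2^{-j}t_j=t_0-\sum_{i<j}2^{-i}\log q_i\ge11$, and
\begin{equation}\label{eq:ratios}
 \delta_{j+1}/\delta_j=q_j^22^{-t_j}\le2^{-5\cdot2^j},\qquad
 \beta q_j\delta_j\le2^{-10}.
\end{equation}
Set $K_j=3\prod_{i\ge j}(1+1/q_i)$. Then $3\le K_j\le3\exp(1/2)<5$.

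\paragraph{The number of steps.}
The ridge weights in the recursion do not depend on the oracle answers,
and all are at least one. A call at level $j\ge1$ receives a weight of
at least $\delta_{j-1}/\delta_j\ge2^{2^j}$.
Calls with $j\ge L$ therefore have $M=0$ and make no query.
For $j<L$,
\[
 M\le1+\frac{\log\kappa}{\log q_j}\le2(j+1)^22^{L-j}.
\]
The total number of Newton steps is at most
\[
 \lceil L\rceil\prod_{0\le j<L}2(j+1)^22^{L-j}=2^{L^2/2+O(L\log L)}.
\]

\paragraph{The invariant.}
Suppose $(\mu,c,\delta_j)$ is admissible. We prove that
$\mathrm{Restore}_j(\mu,c)$ is well defined and that
\begin{equation}\label{eq:invariant}
 \norm{y_i-c}\le2\delta_j,\qquad
 \norm{\nabla f(y_i)}\le K_j\mu_i\delta_j\qquad(0\le i\le M).
\end{equation}
The case $j=0$, $i=M$ is Proposition~\ref{prop:restore}.
We use downward induction on $j$ and, within a call, induction on $i$.
The first bound keeps each $y_i$ in $\Omega$.

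For $i=0$, compare $c$ with $z(\mu,c)$.
Lemma~\ref{lem:geometry}(a) gives
\[
 \norm{\nabla f(c)}\le(\mu+2\kappa)\delta_j\le3\mu_0\delta_j.
\]
This also settles every call with $M=0$.

Now let $i\ge1$, and write $q=q_j$ and $z_i=z(\mu_i,c)$.
Monotonicity of $\Delta$ gives $\norm{z_i-c}\le\delta_j$.
Thus $\norm{\nabla f(z_i)}\le\mu_i\delta_j$ and
$\norm{y_{i-1}-z_i}\le3\delta_j$. Also
$\norm{\nabla f(y_{i-1})}/\mu_i\le5q\delta_j$.
By~\eqref{eq:ratios}, estimate~\eqref{eq:newton} applies and gives
\begin{equation}\label{eq:predictor}
 \norm{\hat y_i-z_i}\le6\beta(5+10q)\delta_j^2
 \le128\beta q\delta_j^2=\frac{\delta_{j+1}}{8q}.
\end{equation}

\paragraph{The inner call is admissible.}
Since $\delta_{j+1}\le\delta_j/32$,
\[
 \norm{\hat y_i}+\tfrac32\delta_{j+1}
 \le\norm c+\delta_j+2\delta_{j+1}\le3.
\]
Apply Lemma~\ref{lem:geometry}(d) with weight $\mu_i'$, center
$\hat y_i$, and $x=z_i$. Its parameter satisfies
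\[
 s\le\Bigl(\frac q{q+1}+\frac1{4q}\Bigr)\delta_{j+1}
 \le\Bigl(1-\frac1{2q}\Bigr)\delta_{j+1}.
\]
By~\eqref{eq:ratios}, $3\beta s\le1/(2q)$.
Hence $\Delta(\mu_i',\hat y_i)\le\delta_{j+1}$.
The induction hypothesis at level $j+1$ and~\eqref{eq:predictor} give
\[
 \norm{y_i-c}\le\delta_j+3\delta_{j+1}\le2\delta_j,\qquad
 \norm{\nabla f(y_i)}\le K_{j+1}\mu_i'\delta_{j+1}=K_j\mu_i\delta_j.
\]
This proves~\eqref{eq:invariant}.\qed

\subsection{Proof of Theorem~\ref{thm:main}, part 3}
Let $z=z(1,0)$ and $e_t=6\cdot2^{-t}$. We construct points $x_t$ with
\[
 \norm{x_t-z}\le e_t,\qquad \norm{\nabla f(x_t)}\le40.
\]
The triple $(1,0,2)$ is admissible, and restoring it gives $x_0$.

Given $x_t$, take a Newton step $\hat x$ for $Q$.
Put $\delta=e_t/16$ and $\mu=8/\delta$. By~\eqref{eq:newton},
\[
 \norm{\hat x-z}\le180\beta e_t\le\delta/8.
\]
Thus $\norm{\hat x}+3\delta/2\le3$.
Since $\norm{\nabla f(z)}\le2$, Lemma~\ref{lem:geometry}(d) with $x=z$
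and center $\hat x$ has $s\le\delta/2$.
The triple $(\mu,\hat x,\delta)$ is therefore admissible.
Restoring it gives $x_{t+1}$ with
\[
 \norm{x_{t+1}-z}\le3\delta\le e_{t+1},\qquad
 \norm{\nabla f(x_{t+1})}\le5\mu\delta=40.
\]
Stop at $t=\lceil\log(6/\epsilon)\rceil$. Since $\mu\ge2^t$, restoration
makes no query once $t\ge\log\kappa$. At most $2+\log\kappa$ restorations
make queries, and this factor is absorbed in $2^{O(L\log L)}$.\qed

\section{Proof of the lower bound}\label{app:lower}
We prove Theorem~\ref{thm:hard}. Call $(k,j)$ an \emph{active pair} if
$1\le k<n$ and $1\le j\le b_k$. Each active pair gives a distinct
nonzero sequence, with $k$ entries equal to $j$ and the others zero.
Hence there are fewer than $N$ active pairs, and $2\le n\le N$.
Let $\eta=N^{-\alpha}$, where $\alpha=\alpha(r,\beta,C)$ is sufficiently
large.

\subsection{The random map}
\paragraph{Bumps with small overlap.}
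Let $\omega=1/(2n+2)$. Choose a smooth $\psi:\R\to[0,1]$ that is
supported in $[\omega/2,1-\omega/2]$, equals one on
$[\omega,1-\omega]$, and has $|\psi^{(m)}|=O_r(n^m)$ for $m\le r$.
Consider the open cubes and bumps
\[
 \Gamma=v+(0,1)^n,\qquad \psi_\Gamma(x)=\prod_{i=1}^n\psi(x_i-v_i),
 \qquad v\in\bigcup_{l=0}^n\Bigl(\Z^n+\frac l{n+1}\mathbf 1\Bigr).
\]
A point $x$ lies in at most $n+1$ cubes. The bumps of all other cubes
vanish near $x$. Each coordinate $x_i$ is at distance less than $\omega$
from at most one of the $n+1$ sets $\Z+l/(n+1)$. Some $l$ is therefore
avoided by all $n$ coordinates. It follows that $\psi_\Gamma(x)=1$ for
at least one cube.

\paragraph{Random residuals.}
Define cell sizes $R_j$, amplitudes $a_j$, and tolerances $\tau_k$ by
\[
 R_1=1,\qquad a_j=\eta R_j^r,\qquad R_{j+1}=\eta a_j,\qquad
 \tau_k=R_{b_k+1}.
\]
Then $\tau_1\le\dots\le\tau_{n-1}\le\eta$ and
\begin{equation}\label{eq:logtau}
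 \log(1/\tau_k)=2(1+r+\dots+r^{b_k-1})\log(1/\eta).
\end{equation}
For each active pair and each cube, let $\xi_{k,j,\Gamma}$ be uniform on
$[0,1]$. Let $\sigma$ be a uniform sign. All these variables are
independent, and only finitely many are used on $\Omega$. Put
\[
 V_k(x)=x_k-\sum_{j=1}^{b_k}a_j\sum_\Gamma
 \xi_{k,j,\Gamma}\,\psi_\Gamma(x/R_j)\quad(k<n),\qquad
 V_n(x)=x_n-\sigma/2.
\]
Apply Lemma~\ref{lem:mask} with $w_n=1/\eta$, and set
\[
 \Phi=\Theta\circ V,\qquad
 G=\operatorname{diag}(\sqrt{w_1},\dots,\sqrt{w_n})\,\Phi.
\]
The objective is
\begin{equation}\label{eq:hardQ}
 Q(x)=\tfrac12S_1(V(x))+\tfrac12\norm x^2.
\end{equation}

\paragraph{Derivative bounds.}
Let $V^0(x)=(x_1,\dots,x_{n-1},x_n-\sigma/2)$.
For $m\le r$ we have $a_jR_j^{-m}\le\eta$.
By the overlap bound, every partial derivative of a component of $V-V^0$
through order $r$ is $O_r(N^{r+2}\eta)$.
For large $\alpha$, $V$ therefore maps $\Omega$ into $(-12,12)^n$.
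Its partial derivatives of orders $1,\dots,r$ are at most two, and
\begin{equation}\label{eq:lipschitz}
 |V_k(x)-V_k(x')|\le2\norm{x-x'}_\infty.
\end{equation}
A partial derivative of $(\Theta-\mathrm{id})\circ V$ of order at most
$r$ is a sum of $O_r(n^r)$ products. Each has one factor $O_r(\eta)$ and
at most $r$ factors bounded by two. Passing to operator norms costs
another power of $n$. Hence
\[
 \sup_\Omega\norm{D^m(\Phi-V^0)}\le N^{O_r(1)}\eta\qquad(0\le m\le r).
\]
The right side is as small as we wish for large $\alpha$, uniformly in
$N\ge2$. Since $J_0^{-1}G=D\Phi(0)^{-1}\Phi$, the bounds on
$J_0^{-1}G$ and its derivatives follow. Also
$\|J_0^{-1}\|\le2/\sqrt{w_n}\le1$ and $\norm{J_0}^2\le4w_1$.
Now $w_1=\eta^{-1}\prod_k\tau_k^{-r-3}$ and~\eqref{eq:logtau}
give~\eqref{eq:bits}. This proves part 1.

\subsection{What the queries reveal}
Say that $x$ \emph{passes test $k$} if $|V_k(x)|\le\tau_k$.
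Its \emph{depth} is the largest $k\in\{0,\dots,n-1\}$ such that it
passes tests $1,\dots,k$. Depth does not depend on $\sigma$.

Suppose $x$ fails test $k$. By \eqref{eq:S} and~\eqref{eq:hardQ}, the
germ of $Q$ at $x$ is determined by the germs of $V_1,\dots,V_k$.
Moreover
\begin{equation}\label{eq:highcost}
 Q(x)\ge w_k\tau_k^2/4\ge1/(4\eta)>C.
\end{equation}
So every low-cost point has full depth $n-1$.

\paragraph{Deferred decisions.}
Fix the algorithm's random seed and the sign $\sigma$.
Treat the output as a query in round $N-1$.
After a round has been chosen, answer each of its queries $x$ as
follows. For $k=1,2,\dots,n-1$, read all $\xi_{k,j,\Gamma}$ with
$x/R_j\in\Gamma$, and stop at the first failed test.
The values read determine the depth of $x$ and the germ of $Q$ there.
Each decision to read a variable depends only on values already read.
Conditional on those values, the unread variables are thus independent
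and uniform. A variable $\xi_{k,j,\Gamma}$ is read only by a query of
depth at least $k-1$ that lies in $R_j\Gamma$.

\paragraph{No query is lucky.}
Call a query $x$ \emph{lucky} for an active pair $(k,j)$ if
\begin{enumerate}
\item[(i)] no query of an earlier round has depth at least $k-1$ and
lies within $\ell_\infty$-distance $R_j$ of $x$; and
\item[(ii)] $|V_k(x)|\le3NR_{j+1}$.
\end{enumerate}
Condition on the values read before the round of $x$.
They determine $x$ and whether (i) holds. Choose $\Gamma$ with
$\psi_\Gamma(x/R_j)=1$. If (i) holds, then $\xi_{k,j,\Gamma}$ is unread.
It enters $V_k(x)$ with coefficient $-a_j$, so (ii) has conditional
probability at most $6NR_{j+1}/a_j=6N\eta$.
There are at most $N^2$ queries and $N$ active pairs.
The probability that some query is lucky is at most
\begin{equation}\label{eq:lucky}
 6N^4\eta\le0.01.
\end{equation}

\paragraph{Full depth takes $N$ rounds.}
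For $0\le k<n$ and $j\ge1$, let $N_{k,j}$ count the integer sequences
$e_1\ge\dots\ge e_k\ge0$ with $e_i\le\max\{b_i-j+1,0\}$.
Then $N_{0,j}=1$ and $N_{k,j}\le N_{n-1,1}=N$.
Separating $e_k=0$ from $e_k\ge1$ gives
\begin{equation}\label{eq:pascal}
 N_{k,j}=
 \begin{cases}
 N_{k-1,j},&j>b_k,\\
 N_{k-1,j}+N_{k,j+1},&j\le b_k.
 \end{cases}
\end{equation}
Assume that no query is lucky. We prove the following claim.
\begin{quote}
$(\ast_{k,j})$\quad If a query $x$ in round $t$ has depth at least $k$,
then some query in a round at most $t-(N_{k,j}-1)$ lies within
$\ell_\infty$-distance $(N_{k,j}-1)R_j$ of $x$.
\end{quote}
For $k=0$, take $x$ itself. We use induction on $k$ and, for fixed $k$,
downward induction on $j$. If $j>b_k$, the claim follows from
$(\ast_{k-1,j})$.

Let $j\le b_k$. Claim $(\ast_{k,j+1})$ gives a query $x'$ at least
$N_{k,j+1}-1$ rounds before $x$, with
$\norm{x-x'}_\infty\le(N_{k,j+1}-1)R_{j+1}$.
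The point $x$ passes test $k$, and $\tau_k\le R_{j+1}$.
By~\eqref{eq:lipschitz},
\[
 |V_k(x')|\le R_{j+1}+2NR_{j+1}\le3NR_{j+1}.
\]
Since $x'$ is not lucky, a strictly earlier round contains a query $x''$
of depth at least $k-1$ with $\norm{x'-x''}_\infty\le R_j$.
Apply $(\ast_{k-1,j})$ to $x''$. In total we have gone back at least
\[
 (N_{k,j+1}-1)+1+(N_{k-1,j}-1)=N_{k,j}-1
\]
rounds. As $R_{j+1}\le R_j$, we have moved at most $(N_{k,j}-1)R_j$.
This proves the claim.

By $(\ast_{n-1,1})$, a query of full depth occurs no earlier than round
$N$. Thus, with probability at least $0.99$, neither the queries nor the
output have full depth. By~\eqref{eq:highcost}, the output is then
outside $\mathcal L$.

\paragraph{The sign stays hidden.}
Fix the seed and all $\xi_{k,j,\Gamma}$. If the run with $\sigma=1$
makes no query of full depth, none of its answers depends on $\sigma$.
The run with $\sigma=-1$ then has the same output.
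Every $x\in\mathcal L$ satisfies
\[
 |x_n-\sigma/2|\le\sqrt{2C/w_n}=\sqrt{2C\eta}<1/4.
\]
A point within $1/4$ of $\mathcal L$ therefore has last coordinate of
sign $\sigma$. The common output succeeds for at most one of the two
signs. By~\eqref{eq:lucky}, the overall probability of success is at
most $0.51$. This proves part 2.\qed

\section{Proof for convex losses}\label{app:convex}
Lemma~\ref{lem:geometry} applies with $\varphi(y)=\Lambda(J_0y)$.
We describe a recursive routine. Its input is an admissible triple
$(\mu,c,\delta)$ and an accuracy $0<\epsilon\le\delta$.
Its output lies within $\epsilon$ of $z=z(\mu,c)$.
Theorem~\ref{thm:convex} uses the triple $(1,0,2)$.

If $\mu\ge4\kappa$, the map $x\mapsto c-\nabla f(x)/\mu$ is
$\frac12$-Lipschitz and fixes $z$. Iterating it from $c$ takes
$\lceil\log(2/\epsilon)\rceil$ gradients. Assume now that $\mu<4\kappa$,
and put
\[
 \tau=\frac{\delta^2}{128},\quad \delta'=16\tau,\quad
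 \nu_*=\frac{\mu\delta}\tau,\quad
 \gamma=\frac{\epsilon\tau}{15\delta},\quad
 \epsilon'=\frac{\gamma^2}{16}.
\]
Note that $\epsilon'\le\gamma\le\tau$ and $\delta'\le\delta/4$.
Write $g=\nabla Q_{\mu,c}$. Since $\norm{\nabla f}\le\norm g+13\mu$,
Lemma~\ref{lem:geometry}(b) gives
\begin{equation}\label{eq:monotone}
 \ip{g(y)-g(y')}{y-y'}\ge
 \bigl(\mu/2-\beta\norm{g(y)}-\beta\norm{g(y')}\bigr)\norm{y-y'}^2.
\end{equation}

\paragraph{Proximal displacements.}
Fix $x\in\overline B(c,\delta)$. For $\nu>0$, let $z_\nu$ minimize
$Q_{\mu,c}+\frac\nu2\norm{\cdot-x}^2$, and set $v_\nu=x-z_\nu$. Then
\[
 z_\nu=z(\mu+\nu,c_\nu),\qquad
 c_\nu=\frac{\mu c+\nu x}{\mu+\nu},\qquad g(z_\nu)=\nu v_\nu.
\]
Comparison with $z$ gives $\norm{v_\nu}\le\norm{x-z}\le2\delta$.
Hence $\norm{z_\nu-z}\le4\delta$ and
$\nu\norm{v_\nu}\le(2\kappa+\mu)4\delta\le24\kappa\delta$.
In particular, $\norm{v_\nu}\le\tau$ for $\nu\ge24\kappa\nu_*$.
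With $h=v_{\nu/2}-v_\nu$, inequality~\eqref{eq:monotone} at
$z_\nu,z_{\nu/2}$ gives
$\frac12\ip{v_\nu-h}h\ge-6\beta\norm h^2$.
Thus $(1-12\beta)\norm h\le\norm{v_\nu}$, and
\begin{equation}\label{eq:triple}
 \norm{v_{\nu/2}}\le3\norm{v_\nu}.
\end{equation}

\paragraph{The inner calls.}
Start at $\nu=2^{\lceil\log(24\kappa)\rceil}\nu_*$.
Call the routine on $(\mu+\nu,c_\nu,\delta')$ with accuracy $\epsilon'$.
This yields $\hat v$ with $\norm{\hat v-v_\nu}\le\epsilon'$.
Stop if $\norm{\hat v}\ge2\tau$ or $\nu=\nu_*$.
Otherwise halve $\nu$ and repeat.
We continue only when $\norm{v_\nu}\le3\tau$, so by~\eqref{eq:triple}
every visited weight has $\norm{v_\nu}\le9\tau$. Hence
\[
 \Delta(\mu+\nu,c_\nu)\le9\tau+\mu\delta/\nu\le\delta',\qquad
 \norm{c_\nu}+\tfrac32\delta'\le\norm c+\tfrac32\delta.
\]
All inner calls are therefore admissible.

\paragraph{A valid cut.}
Let $v=v_\nu$ at the final weight. We claim that
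\begin{equation}\label{eq:cut}
 \ip v{x-z}\ge\tfrac12\norm v^2,\qquad
 \norm{x-z}\le5\delta\norm v/\tau.
\end{equation}
We have $\ip v{x-z}=\norm v^2+\ip v{z_\nu-z}$, and
\eqref{eq:monotone} gives
\[
 \ip v{z_\nu-z}\ge\Bigl(\frac\mu{2\nu}-\beta\norm v\Bigr)\norm{z_\nu-z}^2.
\]
If $\norm v\ge\tau$, the right side is at least
$-16\beta\delta^2\norm v\ge-\norm v^2/2$.
Together with $\norm{x-z}\le2\delta$, this gives~\eqref{eq:cut}.
If $\norm v<\tau$, then $\nu=\nu_*$, and the factor in parentheses is at
least $\tau/(4\delta)$. So $\ip v{z_\nu-z}\ge0$ and
$\norm{z_\nu-z}\le4\delta\norm v/\tau$, which again gives~\eqref{eq:cut}.

If $\norm{\hat v}\le2\gamma$, then $\norm{x-z}\le\epsilon$
by~\eqref{eq:cut}, and we return $x$.
Otherwise $\norm v\ge\gamma$ and $\norm{\hat v}\le2\norm v$, so
\[
 \ip{\hat v}{x-z}\ge\tfrac12\norm v^2-4\epsilon'
 \ge\tfrac14\norm v^2\ge\tfrac18\gamma\norm{\hat v}.
\]
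The half-space $\{y:\ip{\hat v}{y-x}\le0\}$ then contains
$\overline B(z,\gamma/8)$.

\paragraph{The count.}
Run the ellipsoid method from $\overline B(c,\delta)$, or bisection if
$p=1$. At a center $x$ inside this ball, use the procedure above.
At a center outside it, use a central cut that retains the ball.
Each central cut multiplies the volume by at most
$\exp(-1/(2p+2))$~\cite[Chapter 3]{gls}. Every cut retains
$\overline B(z,\gamma/8)\cap\overline B(c,\delta)$, which contains a
ball of radius $\gamma/16$. The routine thus returns after
$O(p^2\log(1/\gamma))$ centers, with $O(\log\kappa)$ inner calls for
each.

At recursion depth $j$, the radius is $\delta_j=8\cdot4^{-2^j}$.
The weights passed to the next depth are at least $128/\delta_j$, which
exceeds $4\kappa$ when $j\ge L$. So the depth is at most $L+2$.
Since $\epsilon\le\delta$, we have $\epsilon'\ge2^{-26}\epsilon^4$.
For an initial accuracy $\epsilon\le1/4$, every accuracy in the
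recursion therefore has logarithm of size
$O(\log^2\kappa\,\log(1/\epsilon))$.
Each call makes $(p\log(\kappa/\epsilon))^{O(1)}$ inner calls or
gradient queries. Multiplying over the depths proves
Theorem~\ref{thm:convex}.\qed

\begin{thebibliography}{99}
\small
\bibitem{mckay} M. Best McKay, N. P. Lawrence, B. Wetton, and
R. B. Gopaluni. Error whitening: Why Gauss--Newton outperforms Newton.
arXiv:2605.11316, 2026.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford.
Lower bounds for finding stationary points I.
\emph{Math. Program.} 184, 2020.
\bibitem{chan} T. M. Chan. Approximate nearest neighbor queries
revisited. \emph{Discrete Comput. Geom.} 20, 1998.
\bibitem{chen} P. Chen. Hessian matrix vs.\ Gauss--Newton Hessian
matrix. \emph{SIAM J. Numer. Anal.} 49, 2011.
\bibitem{deuflhard} P. Deuflhard and G. Heindl. Affine invariant
convergence theorems for Newton's method and extensions to related
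methods. \emph{SIAM J. Numer. Anal.} 16, 1979.
\bibitem{eriksson} J. Eriksson, P.-\AA. Wedin, M. E. Gulliksson, and
I. S\"oderkvist. Regularization methods for uniformly rank-deficient
nonlinear least-squares problems. \emph{J. Optim. Theory Appl.} 127,
2005.
\bibitem{fatkhullin} I. Fatkhullin, N. He, and Y. Hu. Stochastic
optimization under hidden convexity. arXiv:2401.00108.
\bibitem{gould} N. I. M. Gould. On the convergence of a sequential
penalty function method for constrained minimization.
\emph{SIAM J. Numer. Anal.} 26, 1989.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.
\bibitem{jarre} F. Jarre. On Nesterov's smooth Chebyshev--Rosenbrock
function. \emph{Optim. Methods Softw.} 28, 2013.
\bibitem{kornowski} G. Kornowski and O. Shamir. High-order oracle
complexity of smooth and strongly convex optimization.
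arXiv:2010.06642, 2020.
\bibitem{marteau} U. Marteau-Ferey, F. Bach, and A. Rudi. Globally
convergent Newton methods for ill-conditioned generalized
self-concordant losses. \emph{NeurIPS}, 2019.
\bibitem{martens} J. Martens. Deep learning via Hessian-free
optimization. \emph{ICML}, 2010.
\bibitem{martinez} J. M. Mart\'inez and E. A. Pilotta.
Inexact-restoration algorithm for constrained optimization.
\emph{J. Optim. Theory Appl.} 104, 2000.
\bibitem{nemirovsky} A. S. Nemirovsky and D. B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.
\bibitem{nesterovpolyak} Yu. Nesterov and B. T. Polyak. Cubic
regularization of Newton method and its global performance.
\emph{Math. Program.} 108, 2006.
\bibitem{poliquin} R. A. Poliquin. Integration of subdifferentials of
nonconvex functions. \emph{Nonlinear Anal.} 17, 1991.
\bibitem{rheebyun} K. Rhee and H. Byun. Gauss--Newton accuracy and
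indefinite Hessians: Uniform coexistence in low-cost sets.
arXiv:2610.09675, 2026.
\bibitem{sjd} A. Semenov, M. Jaggi, and N. Doikov. Gradient-normalized
smoothness for optimization with approximate Hessians.
arXiv:2506.13710, 2025.
\bibitem{yudin} N. Yudin and A. Gasnikov. Optimal Gauss--Newton methods:
Lower complexity bounds and matching algorithms for nonlinear systems.
arXiv:2612.00355, 2026.
\bibitem{yue} P. Yue, C. Fang, and Z. Lin. On the lower bound of
minimizing Polyak--{\L}ojasiewicz functions. \emph{COLT}, 2023.
\bibitem{zhang} G. Zhang, J. Martens, and R. Grosse. Fast convergence of
natural gradient descent for over-parameterized neural networks.
\emph{NeurIPS}, 2019.
\end{thebibliography}
\end{document}
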